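\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\conv}{\mathrm{conv}}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{On Stealth Rewards and the Cost of Discounting in Deterministic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic finite-horizon system whose optimal action values are linear in $d$ known features can be learned with at most $d$ suboptimal episodes. Wen and Van Roy, who proved this, proposed extending the guarantee to discounted systems. We show that no polynomial extension exists. For every discount factor $\gamma$ there are finite systems with known deterministic dynamics, noiseless rewards and a constant action gap on which every learner makes $\exp(\Omega(\gamma^2d))$ mistakes. Their rewards come from one nominal reward by a \emph{stealth attack}: a single ReLU neuron is added that is silent on everything the learner inspects.

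A second attack needs few actions. With $A$ actions it gives a lower bound that is exponential in $\min\{d,A,1/(1-\gamma)\}$. We also give learners whose regret shows that the exponent $\gamma^2d$ is correct up to a logarithmic factor. For $1\ll A\ll d$ and $\gamma$ close to one, we determine the minimax regret to be $(d/A)^{(1+o(1))A}$.
\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(x,y)$ is the inner product in $\Real^n$, $\|x\|$ is the Euclidean norm, and $\|x\|_1=\sum_i|x_i|$;
\item $e_1,\dots,e_n$ is the standard basis, $\mathbf{1}=\sum_ie_i$, and $[n]=\{1,\dots,n\}$;
\item $\mathrm{ReLU}(z)=\max\{z,0\}$, and $\conv$ is the convex hull;
\item $\gamma\in(0,1)$ is the discount factor, and $H=1/(1-\gamma)$ is the effective horizon;
\item logarithms are natural.
\end{itemize}

\section{Background and Motivation}

Reinforcement learning in large state spaces relies on function approximation. The basic theoretical model assumes that the optimal action-value function $Q^*$ is a linear combination of $d$ known features. The main positive result that needs no further assumption on the features or on the number of actions is due to Wen and Van Roy \cite{WVR}. If the horizon is finite and both transitions and rewards are deterministic, their optimistic constraint propagation algorithm is optimal in all but $d$ episodes. In closing, they propose an extension to discounted deterministic systems and anticipate similar bounds, since rewards far beyond the effective horizon contribute little.

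Later work showed that randomness destroys the guarantee. Weisz, Amortila and Szepesv\'ari \cite{WAS}, building on the nearly orthogonal features of \cite{DKWY}, proved exponential lower bounds for both finite-horizon and discounted problems. Their systems have exponentially many actions and hide a tiny signal in random rewards. Wang, Wang and Kakade \cite{WWK} obtained a constant action gap, for learners without a simulator, by using random transitions. Weisz, Szepesv\'ari and Gy\"orgy \cite{WSG} reduced the number of actions to $\min\{d^{1/4},h^{1/2}\}$ for horizon $h$, with a bound exponential in that quantity. They also use random rewards, and they point out that their construction does not directly carry over to discounting. In \cite{WAS} the contrast with \cite{WVR} is read as a separation between stochastic and deterministic environments.

The closest noiseless lower bounds concern other problems. Zanette \cite{Zanette} and Johnson, Pike-Burke and Rebeschini \cite{JPR} exploit discounting to hide a direction from exact queries, but only when the queries come in one or a few batches. Weisz et al.\ \cite{TensorPlan} give an exponential bound for deterministic navigation with a linear optimal \emph{state} value under an undiscounted total-cost criterion.

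We approach the discounted deterministic problem through an idea from the security of classifiers. Tyukin, Higham and Gorban \cite{THG} introduced \emph{stealth attacks}, in which one neuron aligned with a random trigger is added to a trained system. By stochastic separation \cite{GGGMT}, the neuron is very likely to be silent on an unknown validation set, even an exponentially large one.

In our setting the attacked map is the reward, and the validation set consists of the state--action pairs that the learner would inspect if there were no attack. The difficulty is that the attacked system must still have a linear $Q^*$, for features that do not depend on the trigger. With a finite horizon this fails at the last step, where $Q^*$ equals the reward and the attack would itself have to be linear. A discounted system has no last step. We show that the maximum in the Bellman equation can then cancel the nonlinearity of the attack exactly.

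\section{General Framework}\label{sec:framework}

A deterministic system consists of a state set $\mathcal S$, an initial state $s_0$, the action set $[A]$, and maps
\[
f:\mathcal S\times[A]\to\mathcal S,\qquad r:\mathcal S\times[A]\to[-1,1].
\]
Its optimal action-value function is the unique bounded solution of the Bellman equation \cite{Puterman}
\begin{equation}\label{eq:bellman}
\begin{split}
&Q^*(s,a)=r(s,a)+\gamma V^*(f(s,a)),\\
&V^*(s)=\max_aQ^*(s,a).
\end{split}
\end{equation}

\begin{assume}\label{as:linear}
There are a known map $\phi:\mathcal S\times[A]\to\Real^d$ with $\|\phi(s,a)\|\le1$ and an unknown vector $\theta^*$ with $\|\theta^*\|\le B$ such that $Q^*(s,a)=(\phi(s,a),\theta^*)$ for all $s,a$.
\end{assume}

A \emph{learner}, possibly randomized, knows $\phi$, $\gamma$ and $B$. At time $t=0,1,\dots$ it chooses $a_t$ and observes $r_t=r(s_t,a_t)$ and $s_{t+1}=f(s_t,a_t)$ exactly. Its regret is
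\[
\Reg(T)=\sum_{t<T}\Delta_t,\qquad \Delta_t=V^*(s_t)-Q^*(s_t,a_t).
\]
By (\ref{eq:bellman}), the discounted return from time $t$ falls short of $V^*(s_t)$ by $\sum_{j\ge0}\gamma^j\Delta_{t+j}$. Summing these shortfalls instead would change $\Reg(\infty)$ by a factor between $1$ and $H$.

Let $\mathcal R(d,A,\gamma,B)$ be the infimum over learners of the supremum of $\mathbb E\,\Reg(\infty)$ over systems satisfying Assumption~\ref{as:linear}.

\begin{problem}[Discounted deterministic learning]\label{pr:main}\normalfont
Is $\mathcal R$ bounded by a polynomial in $d$, $H$ and $B$, or at least in $d$, $H$, $B$ and $A$? If not, how does it grow?
\end{problem}

Our lower bounds hold for stronger learners. An \emph{informed learner} also knows $f$, and may query $r$ at any pair without incurring regret. Each step and each query counts as one \emph{observation}.

\begin{defn}
Fix $f$, $\phi$, $s_0$ and a nominal reward $r^0$. A random function $\mathfrak A$ on $\mathcal S\times[A]$ is an \emph{$\eta$-stealth attack} if
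\begin{itemize}
\item[i)] for every realization, the system with reward $r=r^0+\mathfrak A$ satisfies Assumption~\ref{as:linear};
\item[ii)] $\mathbb P(\mathfrak A(s,a)\ne0)\le\eta$ for every fixed pair $(s,a)$.
\end{itemize}
\end{defn}

The nominal system itself need not satisfy Assumption~\ref{as:linear}. The next statement adapts the union bound behind \cite[Theorem~2]{THG} to adaptive inspection.

\begin{lem}\label{lem:stealth}
Let an informed learner make at most $M$ observations of a system under an $\eta$-stealth attack. With probability at least $1-M\eta$, the function $\mathfrak A$ vanishes at every observed pair.
\end{lem}

{\it Proof of Lemma \ref{lem:stealth}}. Fix the learner's random seed and run it on the nominal system for at most $M$ observations, extending its behavior arbitrarily where it is undefined. The set $\mathcal V$ of observed pairs does not depend on $\mathfrak A$. Hence $\mathfrak A$ vanishes on $\mathcal V$ with probability at least $1-M\eta$. On this event the nominal and attacked runs coincide, by induction on the observations. $\square$

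Section~\ref{sec:neuron} uses a single neuron to rule out a bound polynomial in $d$, $H$ and $B$. Section~\ref{sec:few} rules out a bound that is also polynomial in $A$. Section~\ref{sec:upper} proves upper bounds and collects the resulting rates, and Section~\ref{sec:conclusion} lists what remains open.

\section{A Single-Neuron Attack on the Reward}\label{sec:neuron}

\begin{thm}\label{thm:neuron}
Let $\gamma\in(0,1)$ and
\[
2\le A\le\exp\left(\gamma^2(d-1)/144\right).
\]
There is a system with $A$ states and $A$ actions that admits a $(1/A)$-stealth attack with $B=1$, in which $\mathfrak A$ is one ReLU neuron applied to $\phi(s,a)$. If an informed learner makes at most $M$ observations during its first $T$ steps, then with probability at least $1-M/A$,
\[
\Delta_t\ge1/4\quad\text{for all }t<T.
\]
In particular, $\mathcal R(d,A,\gamma,1)\ge(A-1)/8$.
\end{thm}

{\it Proof of Theorem \ref{thm:neuron}}. Put $b=\gamma/6$. Draw $v_1,\dots,v_A$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, the condition
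\begin{equation}\label{eq:separated}
|(v_i,v_j)|\le b\quad\text{for all }i\ne j
\end{equation}
fails with probability at most $A(A-1)e^{-b^2(d-1)/2}<1$. Fix unit vectors satisfying (\ref{eq:separated}), and set
\[
c_{ij}=\gamma^{-1}\min\{(v_i,v_j),b\}\in[-1/6,1/6].
\]
Let $\mathcal S=[A]$, let $s_0=1$, and define
\[
f(i,j)=j,\quad \phi(i,j)=\frac{[v_j;\,6c_{ij}]}{\sqrt2},\quad r^0(i,j)=\frac{c_{ij}-\gamma}{2},
\]
where $[\,\cdot\,;\,\cdot\,]$ denotes concatenation. Draw the trigger $\omega$ uniformly from $[A]$ and put
\begin{equation}\label{eq:neuron}
\mathfrak A(i,j)=\tfrac12\,\mathrm{ReLU}\big((v_j,v_\omega)-b\big).
\end{equation}
Then $|r^0+\mathfrak A|\le1$. By (\ref{eq:separated}), $\mathfrak A(i,j)\neq0$ only if $j=\omega$, which has probability $1/A$.

To verify Assumption~\ref{as:linear}, take $\theta^*=[v_\omega;\,1/6]/\sqrt2$. Both $\theta^*$ and the features lie in the unit ball. Consider
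\[
Q(i,j)=(\phi(i,j),\theta^*)=\tfrac12\big((v_j,v_\omega)+c_{ij}\big).
\]
For every state $i$,
\begin{equation}\label{eq:gap}
Q(i,\omega)\ge\tfrac5{12},\qquad Q(i,j)\le\tfrac16\quad(j\ne\omega).
\end{equation}
The maximum in each state is thus attained at $\omega$, and
\[
\gamma\max_aQ(j,a)=\tfrac12\big(\gamma+\min\{(v_j,v_\omega),b\}\big).
\]
Since $z-\min\{z,b\}=\mathrm{ReLU}(z-b)$, we obtain
\[
Q(i,j)-\gamma\max_aQ(j,a)=r^0(i,j)+\mathfrak A(i,j).
\]
This is (\ref{eq:bellman}), so $Q=Q^*$.

The neuron (\ref{eq:neuron}) is positive whenever $j=\omega$. By Lemma~\ref{lem:stealth}, with probability at least $1-M/A$ the learner does not play $\omega$ in its first $T$ steps. Each of these steps then costs at least $1/4$, by (\ref{eq:gap}). For a learner without queries we may take $M=T$, and summing over $T$ gives
\[
\mathbb E\,\Reg(\infty)\ge\frac14\sum_{T=1}^A\Big(1-\frac TA\Big)=\frac{A-1}8 .\qquad\square
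\]

\begin{rem}\normalfont
Indexing actions by nearly orthogonal vectors, and giving each action the value it would need if it were optimal, are devices from \cite{WAS}. The complete transition graph appears in \cite{WWK}. Those constructions conceal the parameter by reward noise or random termination. Here the only dependence of the system on $\omega$ is the neuron (\ref{eq:neuron}), so neither is needed.
\end{rem}

\begin{rem}\normalfont
With a finite horizon, a constant action gap together with a simulator gives polynomial complexity even for stochastic systems \cite{DKWY}. Theorem~\ref{thm:neuron} shows that this guarantee also fails under discounting. Restarts do not help, because (\ref{eq:gap}) holds in every state.
\end{rem}

\section{Stealth Attacks with Few Actions}\label{sec:few}

Theorem~\ref{thm:neuron} spends one action on each trigger, so it leaves open a bound polynomial in $A$. We now let the trigger be a random sparse probability vector. Each state selects $k$ of its coordinates, and the attack fires on entering that state only if all of them are positive.

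We use two classical facts. Let $G$ be an $m\times n$ matrix with independent standard Gaussian entries.
\begin{itemize}
\item[F1)] (Kashin, Garnaev and Gluskin \cite{Kashin,GG}; see \cite[Chs.~9--10]{FR}.) There is an absolute constant $C_0\ge1$ such that, if $1\le k\le n$ and $C_0k\log(en/k)\le m\le n$, then with probability at least $9/10$,
\begin{equation}\label{eq:kashin}
\|x\|_1\ge4\sqrt k\,\|x\|\quad\text{for all }x\in\ker G.
\end{equation}
\item[F2)] (Wendel \cite{Wendel}.) The convex hull of $2m$ independent standard Gaussian vectors in $\Real^m$ contains the origin with probability $1/2$.
\end{itemize}

\begin{thm}\label{thm:few}
Let the integers $1\le k\le n$ satisfy $k\le A$, $n\le d$, $4n^2/k\le H$ and
\[
q:=(2C_0+2)\,\frac kn\log\frac{en}k<1 .
\]
There is a system with $A$ actions, countably many states and a constant nominal reward that admits a $4q^k$-stealth attack with $B=n/2$. If an informed learner makes at most $M$ observations during its first $T$ steps, then with probability at least $1-4Mq^k$ it sees only that constant reward, and
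\begin{equation}\label{eq:fewregret}
\Reg(T)\ge\frac{kT}{2n}-n .
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:few}}. Put $m=\lceil C_0k\log(en/k)\rceil$, so that $k\le m$ and $2m\le qn<n$.

\emph{Step 1: the trigger.} Let $g_1,\dots,g_n$ be the columns of $G$ and let $\bar g$ be their mean. Call a set $J\subset[n]$ of size $2m$ \emph{admissible} if $\bar g\in\conv\{g_i:i\in J\}$.

We claim that each fixed $J$ is admissible with probability at least $1/2$. Let $h_i$, $i\in J$, be independent standard Gaussian vectors in $\Real^m$ with sample mean $\bar h$, and choose $c\in[0,1]$ with $2c-c^2=2m/n$. The centered Gaussian families $(g_i-\bar g)_{i\in J}$ and $(h_i-c\bar h)_{i\in J}$ have the same law, since in both the covariance of members $i$ and $j$ is $(\delta_{ij}-1/n)I_m$. If $\conv\{h_i\}$ contains $0$, then it contains $c\bar h$, because it also contains $\bar h$. In that case $0\in\conv\{h_i-c\bar h\}$. The claim now follows from F2.

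The fraction of admissible sets has expectation at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. By F1 we may fix a matrix $G$ with this property that also satisfies (\ref{eq:kashin}). Define
\[
W=\{x\in\ker G:\ (x,\mathbf 1)=0\}.
\]
For each admissible $J$, fix a probability vector $p=p(J)$ supported in $J$ with $Gp=\bar g$, and set
\[
\theta=k\,(p-\mathbf 1/n).
\]
Then $\theta\in W$ and $\|\theta\|_1\le2k$, so (\ref{eq:kashin}) gives $\|\theta\|\le\sqrt k/2$.

Draw $J$ uniformly from the admissible sets. For every fixed $I\subset[n]$ of size $k$,
\begin{equation}\label{eq:rare}
\mathbb P\Big(\min_{i\in I}p_i>0\Big)\le\mathbb P(I\subset J)\le4\Big(\frac{2m}n\Big)^k\le4q^k .
\end{equation}

\emph{Step 2: the dynamics.} For $x\in W$, let $I(x)$ be the indices of the $k$ largest coordinates of $x$, with ties broken by index. Put $\rho=n/\sqrt k$. We claim that
\begin{equation}\label{eq:large}
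x_i\ge\|x\|/\rho\quad\text{for all }i\in I(x).
\end{equation}
Indeed, the positive coordinates of $x$ sum to $\|x\|_1/2\ge2\sqrt k\|x\|$. Those in $I(x)$ contribute at most $\sqrt k\|x\|$, by the Cauchy--Schwarz inequality. Hence some coordinate outside $I(x)$ is at least $\sqrt k\|x\|/n$, and (\ref{eq:large}) follows.

In state $x$, identify the actions with the indices $i\in I(x)$, repeating one of them if $A>k$. With $\Pi$ the orthogonal projection onto $W$, define
\[
f(x,i)=x/\gamma-\Pi e_i .
\]
Let $\mathcal S$ be the set of states reachable from $s_0=0$. None of these objects depends on $J$.

We show that $\|x\|\le\rho$ on $\mathcal S$, by an argument in the style of Blackwell's approachability theorem \cite{Blackwell}. Suppose that $\|x\|\le\rho$ and put $y=\|x\|/\gamma\in[0,\rho/\gamma]$. By (\ref{eq:large}) and $(x,\Pi e_i)=x_i$,
\[
\|f(x,i)\|^2\le y^2-2y/\rho+1 .
\]
The right-hand side is convex in $y$, so it suffices to check the endpoints. At $y=0$ it equals $1\le\rho^2$. At $y=\rho/\gamma$ it is at most
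\[
\frac{\rho^2}{\gamma^2}-\frac1\gamma=\rho^2+\frac{\rho^2(1-\gamma^2)-\gamma}{\gamma^2}\le\rho^2,
\]
because $H\ge4\rho^2$ implies $\rho^2(1-\gamma^2)\le1/2$ and $\gamma\ge3/4$.

\emph{Step 3: the attack.} Put $\phi=f/\rho$ and $\theta^*=\rho\theta$, padded with zeros to dimension $d$. Then $\|\phi\|\le1$ and $\|\theta^*\|\le n/2$. Since $\theta\in W$,
\[
Q(x,i):=(\phi(x,i),\theta^*)=(x,\theta)/\gamma-\theta_i .
\]
Write $x'=f(x,i)$, so that also $Q(x,i)=(x',\theta)$. Then
\[
\begin{split}
Q(x,i)-\gamma\max_{j\in I(x')}Q(x',j)&=\gamma\min_{j\in I(x')}\theta_j\\
&=r^0+\mathfrak A(x,i),
\end{split}
\]
where
\[
r^0=-\gamma k/n,\qquad \mathfrak A(x,i)=\gamma k\min_{j\in I(x')}p_j .
\]
The last minimum is at most $1/k$, so $r=r^0+\mathfrak A$ takes values in $[-1,1]$. The bounded function $Q$ solves (\ref{eq:bellman}) for this reward, and hence $Q=Q^*$. By (\ref{eq:rare}), $\mathfrak A$ is a $4q^k$-stealth attack.

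\emph{Step 4: the regret.} By Lemma~\ref{lem:stealth}, with probability at least $1-4Mq^k$ every observed reward equals $r^0$. On this event, sum the identity $\Delta_t=V^*(s_t)-r_t-\gamma V^*(s_{t+1})$ and use $|V^*|\le n/2$:
\[
\begin{split}
\Reg(T)&=\frac{\gamma kT}n+V^*(s_0)-V^*(s_T)+\frac1H\sum_{t=1}^TV^*(s_t)\\
&\ge\frac{3kT}{4n}-n-\frac{nT}{2H}.
\end{split}
\]
As $n/(2H)\le k/(8n)$, this proves (\ref{eq:fewregret}). $\square$

\begin{rem}\normalfont
The construction also covers linear \emph{state} values. Keep $f$ and take $r(x,i)=\min_{j\in I(x)}\theta_j$. Then $V^*(x)=(x,\theta)/\gamma$, because
\[
\max_{i\in I(x)}\big[r(x,i)+(f(x,i),\theta)\big]=(x,\theta)/\gamma .
\]
The nominal reward is now $-k/n$, and $|V^*|\le2n/3$. Step 4 gives $\Reg(T)\ge kT/(2n)-2n$ with the same probability.
\end{rem}

\begin{rem}\normalfont
For learners without queries the system can be made finite. Unroll it to depth $T$, and send each pair $(x,i)$ at that depth to its own absorbing state. Give that pair, and every action in its absorbing state, the feature $\phi(x,i)$ and the reward $(1-\gamma)Q^*(x,i)$. Equation (\ref{eq:bellman}) and the first $T$ steps are unchanged.
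\end{rem}

\section{How Long an Attack Can Remain Costly}\label{sec:upper}

We now bound the regret on every system satisfying Assumption~\ref{as:linear}. The learners in this section follow a single trajectory, make no queries and do not know $f$.

They act optimistically, as in \cite{WVR}. Start with $\Theta_0=\{\theta:\|\theta\|\le B\}$. At time $t$, choose $(\theta_t,a_t)\in\Theta_t\times[A]$ to maximize $(\phi(s_t,a),\theta)$, and let $U_t$ be the maximum. Write $\phi_t=\phi(s_t,a_t)$ and form the residuals
\[
\xi_{t,a}(\theta)=(\phi_t,\theta)-r_t-\gamma(\phi(s_{t+1},a),\theta).
\]
Then update by one of two rules, the same at every step:
\begin{align}
\Theta_{t+1}&=\{\theta\in\Theta_t:\ \min\nolimits_a\xi_{t,a}(\theta)=0\},\label{eq:rule1}\\
\Theta_{t+1}&=\{\theta\in\Theta_t:\ \textstyle\prod_a\xi_{t,a}(\theta)=0\}.\label{eq:rule2}
\end{align}
Under either rule $\Theta_t$ is compact and contains $\theta^*$, so $U_t\ge V^*(s_t)$. The product of residuals in (\ref{eq:rule2}) comes from TensorPlan \cite{TensorPlan}. Our analysis of (\ref{eq:rule1}) combines the determinant argument of the ellipsoid method with the tensor-power device of \cite{Alon,Barvinok}.

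\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:linear} hold.
\begin{itemize}
\item[a)] Put $\beta=2\gamma/(1+\gamma)$. Let $\ell\ge1$ be an integer such that $D=\binom{d+\ell-1}{\ell}$ satisfies $7D\beta^{2\ell}\le1$. Under rule (\ref{eq:rule1}),
\[
\Reg(\infty)\le4BH\big(1+D(\log(7D)+2\ell)\big).
\]
\item[b)] Under rule (\ref{eq:rule2}),
\[
\Reg(\infty)\le2B\Big(1+\binom{d+A}{A}\Big).
\]
\end{itemize}
\end{thm}

{\it Proof of Theorem \ref{thm:upper}}. a) Define the widths
\[
w_t=\max_{\theta,\theta'\in\Theta_t}(\phi_t,\theta-\theta')\in[0,2B].
\]
Optimism gives $\Delta_t\le U_t-(\phi_t,\theta^*)\le w_t$. For $\theta\in\Theta_{t+1}$ we have
\[
(\phi_t,\theta)=r_t+\gamma\max_a(\phi(s_{t+1},a),\theta).
\]
This maximum is at most $U_{t+1}$, and it is at least $(\phi_{t+1},\theta)\ge U_{t+1}-w_{t+1}$. Therefore
\begin{equation}\label{eq:shrink}
|(\phi_t,\theta-\theta')|\le\gamma w_{t+1}\quad\text{for }\theta,\theta'\in\Theta_{t+1}.
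\end{equation}

Call $t$ a \emph{cutting time} if $(1+\gamma)w_{t+1}\le2w_t$. At such a time the right-hand side of (\ref{eq:shrink}) is at most $\beta w_t$. Let $\Sigma$ be the sum of $w_t$ over all cutting times. At any other time $w_t<\frac{1+\gamma}2w_{t+1}$, so
\[
\sum_{t<T}w_t\le\Sigma+\frac{1+\gamma}2\sum_{t<T}w_t+2B.
\]
It follows that
\begin{equation}\label{eq:viaSigma}
\Reg(T)\le2H(\Sigma+2B).
\end{equation}

Fix $\varepsilon\in(0,2B)$, and let $t_1<\dots<t_N$ be cutting times with $w_{t_j}>\varepsilon$. Choose $\theta,\theta'\in\Theta_{t_j}$ attaining $w_{t_j}$, and put
\[
\zeta_j=\Big(\frac{\theta-\theta'}{2B}\Big)^{\otimes\ell},\qquad
\psi_j=\Big(\frac{2B\phi_{t_j}}{w_{t_j}}\Big)^{\otimes\ell}.
\]
These vectors lie in the $D$-dimensional Euclidean space of symmetric tensors, with $\|\zeta_j\|\le1$ and $\|\psi_j\|\le(2B/\varepsilon)^\ell$. Since $\Theta_{t_j}\subset\Theta_{t_i+1}$ for $i<j$, (\ref{eq:shrink}) yields
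\[
(\psi_j,\zeta_j)=1,\qquad|(\psi_i,\zeta_j)|\le\beta^\ell\quad(i<j).
\]
On this space define positive definite operators
\[
\Lambda_1=\mathrm{Id},\qquad\Lambda_{j+1}=\frac D{D+1}\big(\Lambda_j+7\psi_j\psi_j^{\top}\big).
\]
As $7\beta^{2\ell}\le1/D$, induction on $i$ shows that $(\zeta_j,\Lambda_i\zeta_j)\le1$ for $i\le j$. The Cauchy--Schwarz inequality then gives $(\psi_j,\Lambda_j^{-1}\psi_j)\ge1$. By the matrix determinant lemma,
\[
\frac{\det\Lambda_{j+1}}{\det\Lambda_j}\ge8\Big(\frac D{D+1}\Big)^D\ge\frac8e>e .
\]
On the other hand, $\Lambda_{j+1}$ is a convex combination of $\Lambda_j$ and $7D\psi_j\psi_j^\top$. All eigenvalues therefore stay at most $7D(2B/\varepsilon)^{2\ell}$. Comparing the two bounds on $\det\Lambda_{N+1}$ gives
\[
N\le D\big(\log(7D)+2\ell\log(2B/\varepsilon)\big).
\]
Integrating over $\varepsilon\in(0,2B)$, we find $\Sigma\le2BD(\log(7D)+2\ell)$. With (\ref{eq:viaSigma}), this proves a).

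b) The polynomials $\pi_t=\prod_a\xi_{t,a}$ have degree at most $A$ in $d$ variables. Hence there are at most $\binom{d+A}A$ times at which $\pi_t$ lies outside the span of its predecessors. Put $u_t=U_t-V^*(s_t)\in[0,2B]$. At each of those times,
\[
u_t+\Delta_t=U_t-Q^*(s_t,a_t)\le2B\le 2B+u_{t+1}.
\]
At any other time $\pi_t$ vanishes on $\Theta_t$. Then $\theta_t\in\Theta_{t+1}$ and $\xi_{t,a}(\theta_t)=0$ for some $a$, so $U_t\le r_t+\gamma U_{t+1}$. Subtracting (\ref{eq:bellman}) gives
\[
u_t+\Delta_t\le\gamma u_{t+1}\le u_{t+1}.
\]
On summing over $t<T$, the terms $u_t$ telescope and b) follows. $\square$

We can now answer Problem~\ref{pr:main}. Write $\mathcal R^*(d,\gamma)=\sup_A\mathcal R(d,A,\gamma,1)$.

\begin{cor}\label{cor:rates}
\begin{itemize}
\item[i)] For every fixed $\gamma\in(0,1)$, $\mathcal R^*(d,\gamma)=e^{\Theta(d)}$ as $d\to\infty$.
\item[ii)] For all $\gamma\le1/20$,
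\[
\frac{e^{\gamma^2(d-1)/144}-2}8\le\mathcal R^*(d,\gamma)\le30d^2e^{200\gamma^2d\log(1/\gamma)} .
\]
\item[iii)] There is an absolute constant $c>0$ such that, whenever $\min\{d,A,H\}$ is sufficiently large,
\[
\mathcal R(d,A,\gamma,d)\ge e^{c\min\{d,A,H\}} .
\]
\item[iv)] If $A\to\infty$, $d/A\to\infty$ and $H\ge4d^2/A$, then
\[
\log\mathcal R(d,A,\gamma,d)=(1+o(1))\,A\log(d/A).
\]
\end{itemize}
\end{cor}

{\it Proof of Corollary \ref{cor:rates}}. The lower bounds in i) and ii) follow from Theorem~\ref{thm:neuron} with the largest permitted $A$. If no $A$ is permitted, the lower bound in ii) is negative.

For the upper bound in i), apply Theorem~\ref{thm:upper}a) with $\ell=d\lceil10H^2\rceil$. Then $D\le(e(1+\ell/d))^d\le(33H^2)^d$. Also $\beta\le1-1/(2H)$, so $\beta^{2\ell}\le e^{-10Hd}$. Thus $7D\beta^{2\ell}\le1$, and the regret is at most $B(2H)^{O(d)}$.

For the upper bound in ii), take $\ell=\lceil100\gamma^2d\rceil\le d$. Using $\beta\le2\gamma$ and $D\le(e(1+d/\ell))^\ell$, we have
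\[
D\beta^{2\ell}\le\big(4e(\gamma^2+0.01)\big)^\ell\le1/7 .
\]
The function $z\mapsto(e(1+d/z))^z$ increases from the limit $1$ at $z=0$, and $\ell-1<100\gamma^2d$. Hence
\[
D=\frac d\ell\binom{d+\ell-1}{\ell-1}\le d\,\gamma^{-200\gamma^2d}.
\]
Finally, $D\le4^d$ and $H\le20/19$, so the bound of Theorem~\ref{thm:upper}a) with $B=1$ is at most $30dD$.

For iii) and iv), apply Theorem~\ref{thm:few} with $M=T=\lfloor q^{-k}/8\rfloor$. Regret is nonnegative, so
\begin{equation}\label{eq:fewminimax}
\mathcal R(d,A,\gamma,d)\ge\frac k{4n}\Big\lfloor\frac{q^{-k}}8\Big\rfloor-\frac n2 .
\end{equation}
For iii), fix an integer $K$ with $(2C_0+2)\log(eK)\le K/e$. Take $k=\lfloor\min\{A,d/K,H/(4K^2)\}\rfloor$ and $n=Kk$. Then $q\le1/e$, and (\ref{eq:fewminimax}) gives the claim.

For iv), take $k=A$ and $n=d$. Both $\log q^{-A}$ and $\log\binom{d+A}A$ equal $(1+o(1))A\log(d/A)$. Moreover, $\log d=\log A+\log(d/A)$ is of smaller order. The claim follows from (\ref{eq:fewminimax}) and Theorem~\ref{thm:upper}b). $\square$

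\begin{rem}\normalfont
With no restriction on the number of actions, the minimax regret is polynomial in $d$ when $\gamma=O(d^{-1/2})$, and superpolynomial once $\gamma^2d/\log d\to\infty$. Learning thus becomes intractable while the effective horizon is still $1+o(1)$. The factor $\log(1/\gamma)$ in ii) also separates the classical lower and upper bounds on the number of unit vectors satisfying (\ref{eq:separated}); see \cite{Alon}.
\end{rem}

\begin{rem}\normalfont
The parameters in iii) give constant regret per step for exponentially many steps, even for informed learners. For such learners none of $d$, $A$ and $H$ can be dropped from the exponent. Theorem~\ref{thm:upper} shows this for $d$ and $A$. For $H$, exhaustive search to depth $L=\lceil H\log(2H/\varepsilon)\rceil$ estimates $Q^*(s_t,\cdot)$ within $\varepsilon/2$ using at most $A^{L+1}$ queries, and so ensures $\Delta_t\le\varepsilon$.
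\end{rem}

\section{Conclusion}\label{sec:conclusion}

The guarantee of Wen and Van Roy for deterministic systems depends on the existence of a last step. Under discounting, a stealth attack on the reward is compatible with an exactly linear optimal value function. Learning can then take exponentially long, although the dynamics are known and every observation is exact. One neuron suffices at every fixed discount factor, and $O(d)$ actions suffice when the effective horizon is of order $d$.

Several questions are left open. For small $\gamma$ our exponents differ by a factor of order $\log(1/\gamma)$. The sharp exponent $A\log(d/A)$ is established only for $H\ge4d^2/A$. Against learners with unrestricted queries, the few-action construction uses infinitely many states. Finally, the learners of Section~\ref{sec:upper} optimize over nonconvex sets, and we make no claim about their running time.

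\begin{thebibliography}{99}

\bibitem{WVR} Z.~Wen and B.~Van Roy, ``Efficient reinforcement learning in deterministic systems with value function generalization,'' \emph{Math. Oper. Res.}, vol.~42, 2017. arXiv:1307.4847.

\bibitem{WAS} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari, ``Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions,'' in \emph{ALT}, 2021. arXiv:2010.01374.

\bibitem{DKWY} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' in \emph{ICLR}, 2020.

\bibitem{WWK} Y.~Wang, R.~Wang, and S.~M. Kakade, ``An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap,'' in \emph{NeurIPS}, 2021.

\bibitem{WSG} G.~Weisz, C.~Szepesv\'ari, and A.~Gy\"orgy, ``TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions,'' in \emph{ALT}, 2022. arXiv:2110.02195.

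\bibitem{Zanette} A.~Zanette, ``Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL,'' in \emph{ICML}, 2021.

\bibitem{JPR} E.~Johnson, C.~Pike-Burke, and P.~Rebeschini, ``Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity,'' in \emph{ICLR}, 2024. arXiv:2310.01616.

\bibitem{TensorPlan} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and C.~Szepesv\'ari, ``On query-efficient planning in MDPs under linear realizability of the optimal state-value function,'' in \emph{COLT}, 2021. arXiv:2102.02049.

\bibitem{THG} I.~Y. Tyukin, D.~J. Higham, and A.~N. Gorban, ``On adversarial examples and stealth attacks in artificial intelligence systems,'' in \emph{IJCNN}, 2020.

\bibitem{GGGMT} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin, ``Correction of AI systems by linear discriminants: Probabilistic foundations,'' \emph{Inform. Sci.}, vol.~466, 2018.

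\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{Kashin} B.~S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~41, 1977.

\bibitem{GG} A.~Y. Garnaev and E.~D. Gluskin, ``On widths of the Euclidean ball,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~277, 1984.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Wendel} J.~G. Wendel, ``A problem in geometric probability,'' \emph{Math. Scand.}, vol.~11, 1962.

\bibitem{Blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.

\bibitem{Alon} N.~Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol.~18, 2009.

\bibitem{Barvinok} A.~Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' \emph{Int. Math. Res. Not.}, 2014.

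\end{thebibliography}

\end{document}
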